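# Sharp Local Linearity and Low-Rankness of Diffusion Denoisers for Log-Concave Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training-free editing with diffusion models relies on three properties of the posterior mean predictor (PMP): its Jacobian has low rank, it is locally linear, and its leading singular vectors point along the data. Chen et al. justified these properties for standard Gaussians on mutually orthogonal subspaces. We prove quantitative versions for every mixture of $K$ log-concave distributions, at every noise level, with no condition on separation, weights or scales. Let $L=\log(eK/\delta)$. With probability $1-\delta$, the normalized Jacobian has at most $r_h+O(L/\varepsilon^2)$ singular values above $\varepsilon$, where $r_h$ is the dimension of the one component that generated the sample. The corresponding singular vectors align with that component up to a dimension-free error. The normalized second derivative is $O(\Lambda^{3/2})$, where $\Lambda=L\log(e+r_*/L)$ and $r_*$ is the largest component dimension. For Gaussian components with arbitrary covariances, $\Lambda$ can be replaced by $L$. Two-component examples attain these orders, so the logarithm of the dimension is exactly the cost of passing from Gaussian to log-concave components.

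## 1 Introduction

A diffusion model contains a predictor of the clean image from a noisy one, and the derivatives of this predictor reflect the geometry of the data. LOCO Edit [CZG+24] uses this to edit an image: it moves the noisy image along a leading singular vector of the predictor's Jacobian. The method is justified by a theorem about an equally weighted mixture of standard Gaussians on orthogonal subspaces of dimensions $r_1,\dots,r_K$ [CZG+24, Theorem 1].

That theorem leaves three gaps. First, its rank bound is $\sum_k r_k$, which is vacuous once the classes together span the ambient space. Second, the constant hidden in its linearization error is of order $d\max_k r_k^2$ for typical noise in dimension $d$. Third, it identifies the singular subspace only in the pure-noise limit, and only with the span of *all* classes, so it does not say whether an edit follows the class of the image being edited.

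Later work gives logarithmic Jacobian bounds for mixtures of spherical Gaussians [JL24, LCW25, JZL25]. For unrestricted distributions such bounds are false, and the radius of local analyticity can shrink polynomially in $d$ [GJ26].

In this work we close the three gaps for arbitrary mixtures of log-concave distributions. The proofs rest on one principle:

> ***Wherever two noised log-concave components overlap, their denoisers nearly agree.***

**Benefits of the new bounds.**

- **Rank of one component.** The numerical rank is at most $r_h+O(L/\varepsilon^2)$, even if the exact rank is $d$.
- **Linearity in all directions.** One bound covers all directions and step sizes simultaneously. It is dimension-free for Gaussian components and polylogarithmic in the component dimension otherwise.
- **Class-specific directions at finite noise.** The leading singular vectors align with the subspace of the generating component.
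- **Matching lower bounds.** The orders of the rank, curvature and alignment bounds cannot be improved.

Appendix B discusses earlier work and the origin of the techniques.

**Notations.** We write $\gamma_s$ for the density of $\mathcal N(0,sI)$ and $\gamma=\gamma_1$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm of a matrix or tensor. For a symmetric 3-tensor $T$, the matrix $T[v]$ is its contraction with $v$. The number of singular values of $H$ that are at least $\varepsilon$ is $\operatorname{rank}_\varepsilon(H)$. A probability measure is *log-concave* if it has a log-concave density on the affine hull of its support. Point masses count as both log-concave and Gaussian. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Preliminaries on the Posterior Mean

**Forward process and PMP.** Let $x_t=\sqrt{\alpha_t}\,x_0+\sqrt{1-\alpha_t}\,Z$, with $Z\sim\mathcal N(0,I_d)$ independent of $x_0$. We fix any $t$ with $\alpha_t\in(0,1)$. The exact PMP and its Jacobian are
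$$f_t(x)=\mathbb E[x_0\mid x_t=x],\qquad J_t(x)=\nabla f_t(x).$$
For a unit vector $\Delta x$ and a step $\lambda\in\mathbb R$, the linearization error is
$$\mathcal R_t(x;\lambda\Delta x)=\|f_t(x+\lambda\Delta x)-f_t(x)-\lambda J_t(x)\Delta x\|.$$

**Normalization.** Put $X=\sqrt{\alpha_t/(1-\alpha_t)}\,x_0$ and $Y=X+Z=x_t/\sqrt{1-\alpha_t}$. Let $m(y)=\mathbb E[X\mid Y=y]$. Tweedie's formula gives $m(y)=y+\nabla\log p_Y(y)$, and the derivatives of $m$ are posterior cumulants (see [MM24]). With $y=x/\sqrt{1-\alpha_t}$, the *normalized Jacobian* is
$$H:=\sqrt{\alpha_t}\,J_t(x)=\nabla m(y)=\operatorname{Cov}(X\mid Y=y)\succeq0. \tag{1}$$
In particular, its singular vectors are eigenvectors. With $v=\lambda\Delta x/\sqrt{1-\alpha_t}$,
$$\mathcal R_t(x;\lambda\Delta x)=\sqrt{\frac{1-\alpha_t}{\alpha_t}}\;\|m(y+v)-m(y)-Hv\|. \tag{2}$$

**Standard inequalities.** Let $\rho\propto e^{-U}$ with $\nabla^2U\succeq aI$, $a>0$. We use the following facts [BL76, BGL14].

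- The Poincaré inequality $\operatorname{Var}_\rho\varphi\le a^{-1}\mathbb E_\rho\|\nabla\varphi\|^2$ holds. It also holds for any probability measure proportional to a log-concave measure times $e^{-a\|x-z\|^2/2}$.
- If $G$ is $\ell$-Lipschitz, then $\mathbb E_\rho\exp(ca(G-\mathbb E_\rho G)^2/\ell^2)\le2$.
- If also $\nabla^2U\preceq bI$, then $b^{-1}I\preceq\operatorname{Cov}(\rho)\preceq a^{-1}I$. The lower bound is the Cramér–Rao inequality.
- The operator $A=-\Delta+\nabla U\cdot\nabla$ satisfies $\mathbb E_\rho[\chi A\varphi]=\mathbb E_\rho[\nabla\chi\cdot\nabla\varphi]$ and Bochner's identity
$$\mathbb E_\rho(A\varphi)^2=\mathbb E_\rho\|\nabla^2\varphi\|_F^2+\mathbb E_\rho[\nabla\varphi^\top\nabla^2U\,\nabla\varphi]. \tag{3}$$

**A single component.** The Poincaré inequality controls the denoiser of one log-concave measure.

**Lemma 1.** *Let $\mu$ be log-concave. Then $-I/s\preceq\nabla^2\log(\mu*\gamma_s)\preceq0$. Each spatial derivative of $\log(\mu*\gamma_s)$ of order at least two is bounded, uniformly for $s\in[1/2,1]$. At every point, $\Sigma=I+\nabla^2\log(\mu*\gamma)$ and $T=\nabla^3\log(\mu*\gamma)$ satisfy*
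$$\|T[v]\|_F\le2\|v\|,\qquad \|T\|_F^2\le12\|\Sigma\|_F^2 .$$

## 3 Exploring the Overlap Between Components

A mixture's denoiser can bend sharply where the posterior switches between components whose denoisers disagree. This section bounds that disagreement.

### 3.1 An Overlap Inequality

Let $\mu,\nu$ be log-concave probability measures on $\mathbb R^n$. Put $p=\mu*\gamma$, $q=\nu*\gamma$ and $g=\log(q/p)$. Then $\nabla g$ is the difference of the two denoisers, and $\nabla^2g$ is the difference of their Jacobians.

**Proposition 1.**

*(a) For every $N\ge1$,*
$$\int\sqrt{pq}\,\exp\big(c\|\nabla g\|^2/N\big)\le2\exp(ne^{-N}).$$

*(b) If $\mu$ is a point mass, or if both measures are Gaussian, then*
$$\int\sqrt{pq}\,\exp\big(c\|\nabla g\|^2+c\|\nabla^2g\|_F^2\big)\le2 .$$

The proofs of Lemma 1 and Proposition 1 are in Appendix C.

### 3.2 Key Intuitions

- **Large variance of $g$ destroys overlap.** It therefore suffices to show that a large gradient forces a large local variance. This is a reverse Poincaré inequality.
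- **Noise limits oscillation.** A large gradient with small variance means that $g$ oscillates quickly. Removing half of the noise would amplify such an oscillation exponentially. Since $\|\nabla^2g\|_F^2=O(n)$ at both noise levels, the squared frequency can only be of order $\log n$.
- **Normal directions see a point mass.** Orthogonally to its affine hull, a component is a point mass. Part (b) applies in those directions, which is why the rank bound has no logarithm of the dimension.

## 4 Sharp Low-Rankness, Local Linearity, & Semantic Direction

**Assumption 1.** *The data distribution is $\sum_{k=1}^K\pi_k\mu_k$, where $\pi_k>0$ and each $\mu_k$ is a log-concave probability measure on $\mathbb R^d$. A sample is generated by drawing $h\sim\pi$ and then $x_0\sim\mu_h$.*

This includes Gaussians with arbitrary means and covariances, as well as uniform measures on convex bodies of any dimension.

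Let $\mathcal S_k$ be the linear subspace parallel to the affine hull of the support of $\mu_k$. Let $r_k$ be its dimension, $M_k$ an orthonormal basis, and $r_*=\max_kr_k$. Let $p_k$ be the density of $Y$ under component $k$, so that $p_Y=\sum_k\pi_kp_k$. Put
$$\omega_k=\pi_kp_k/p_Y,\qquad H_k=I+\nabla^2\log p_k,\qquad g_k=\log(p_k/p_h).$$
We write $\mathbb E_\omega$ for averaging over $k$ with the weights $\omega_k$. Differentiating $\log\sum_k\pi_kp_k$ gives the following identities.

**Lemma 2.** *With $m_h(y)=y+\nabla\log p_h(y)$, for every unit vector $e$,*
$$m=m_h+\mathbb E_\omega\nabla g_k,$$
$$H=\mathbb E_\omega H_k+\operatorname{Cov}_\omega(\nabla g_k)=H_h+\mathbb E_\omega\nabla^2g_k+\operatorname{Cov}_\omega(\nabla g_k), \tag{4}$$
$$\partial_e^3\log p_Y=\mathbb E_\omega\partial_e^3\log p_k+3\operatorname{Cov}_\omega(\partial_eg_k,\partial_e^2g_k)+\mathbb E_\omega(\partial_eg_k-\mathbb E_\omega\partial_eg_k)^3. \tag{5}$$

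Combining these with Proposition 1 gives the main result.

**Theorem 1.** *Under Assumption 1, let $\delta\in(0,1)$ and put*
$$L=\log(eK/\delta),\qquad\Lambda=L\log(e+r_*/L).$$
*Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $H=\sqrt{\alpha_t}J_t(x_t)$. With probability at least $1-\delta$ over $(h,x_t)$, all of the following hold.*

- *(i) For every $\varepsilon\in(0,1]$,*
$$\operatorname{rank}_\varepsilon(H)\le r_h+\frac{CL}{\varepsilon^2}.$$
*Moreover, $\sum_{i>r_h}\sigma_i^2\le CL^2$.*

- *(ii) We have $\sigma_1\le C\Lambda$. For every unit vector $\Delta x$ and every $\lambda\in\mathbb R$,*
$$\mathcal R_t(x_t;\lambda\Delta x)\le\frac{C}{\sqrt{\alpha_t}}\min\left\{\frac{\Lambda^{3/2}\lambda^2}{\sqrt{1-\alpha_t}},\ \Lambda|\lambda|\right\}.$$

- *(iii) Let $P_\varepsilon$ project onto the singular vectors with $\sigma_i\ge\varepsilon$, and let $\Pi=I-M_hM_h^\top$. For every $\varepsilon\in(0,1]$,*
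$$\|\Pi P_\varepsilon\Pi\|_F^2\le\frac{CL}{\varepsilon^2}.$$

- *(iv) If all components are Gaussian, then (ii) holds with $L$ in place of $\Lambda$. Suppose in addition that $r_h\ge1$. Let $s_h$ be the smallest nonzero eigenvalue of $\operatorname{Cov}(\mu_h)$, and let $U$ contain the top $r_h$ singular vectors of $H$. Then*
$$\|(I-UU^\top)M_h\|_F^2\le\frac{CL}{\kappa_h^2},\qquad\kappa_h=\frac{\alpha_ts_h}{\alpha_ts_h+1-\alpha_t}.$$

The proof is in Appendix D. We compare the conclusions with those of [CZG+24].

- **Low-rankness of the Jacobian.** The other classes contribute through $\log K$ rather than through the sum of their dimensions. The components may intersect, and the label $h$ need not be recoverable from $x_t$.
- **Linearity of the posterior mean.** For $\|Z\|\asymp\sqrt d$, the estimate in the proof of [CZG+24, Theorem 1] has order $\frac{\alpha_t}{1-\alpha_t}r_*^2d\,|\lambda|$ for bounded $\lambda$. In the same model, (iv) gives $CL^{3/2}\lambda^2/\sqrt{\alpha_t(1-\alpha_t)}$. The direction may depend on $x_t$, as it does in LOCO Edit.
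- **Semantic subspace.** The left side of (iii) equals $\sum_i\sin^4\theta_i$, where the $\theta_i$ are the principal angles from the range of $P_\varepsilon$ to $\mathcal S_h$. If $n$ singular vectors $u_i$ are retained, then $n^{-1}\sum_i\|\Pi u_i\|^2\le C\sqrt{L/(n\varepsilon^2)}$. In the model of [CZG+24] we have $\kappa_h=\alpha_t$, so (iv) recovers the individual class subspace with small relative error once $\alpha_t^2r_h\gg L$.

Theorem 1 allows components of arbitrary scale, so its linearity bound cannot decay as $\alpha_t\to0$. For unit-scale Gaussians, an elementary calculation covers that limit.

**Proposition 2.** *Let $\mu_k=\mathcal N(0,M_kM_k^\top)$, with arbitrary subspaces and weights. For every $x$, the range of $J_t(x)$ is exactly $\mathcal S_1+\dots+\mathcal S_K$. With $\beta=\alpha_t/(1-\alpha_t)$ and $R=\|x\|+|\lambda|$,*
$$\mathcal R_t(x;\lambda\Delta x)\le C\lambda^2\sqrt{\alpha_t}\,(\beta R+\beta^2R^3).$$

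Thus the limiting subspace statement of [CZG+24] is an identity at every noise level. The error near pure noise is $O(\alpha_t^{3/2})$, compared with $O(\alpha_t)$ there.

## 5 Optimality of the Bounds

**Theorem 2.** *There are absolute constants $c,\delta_0>0$ with the following property. Let $\alpha_t\in(0,1)$, $\delta\le\delta_0$ and $L=\log(2e/\delta)$. In each case below there is an equally weighted mixture with $K=2$ for which the conclusion holds with probability greater than $\delta$.*

- *(a) Given $\varepsilon\in(0,1/4]$, the mixture is Gaussian and*
$$\|\Pi P_\varepsilon\Pi\|_F^2\ge\operatorname{rank}_\varepsilon(H)-r_h\ge cL/\varepsilon^2.$$

- *(b) Given an integer $n\ge0$, put $\Lambda_n=L\log(e+n/L)$. The components are log-concave with $r_*\le n$, we have $\sigma_1\ge c\Lambda_n$, and some unit vector $\Delta x$ satisfies*
$$\lim_{\lambda\to0}\frac{\mathcal R_t(x_t;\lambda\Delta x)}{\lambda^2}\ge\frac{c\Lambda_n^{3/2}}{\sqrt{\alpha_t(1-\alpha_t)}}.$$

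- *(c) Given $\kappa\in(0,1/2]$, the mixture is Gaussian, $\kappa_h=\kappa$, and $\|(I-UU^\top)M_h\|_F^2\ge cL/\kappa^2$.*

The proof is in Appendix E. Part (b) with $n=0$ also matches the Gaussian curvature bound and the bound $CL^2$ in Theorem 1(i). Letting $n\to\infty$ shows that no dimension-free curvature bound exists for log-concave components. Repeating components extends the lower bounds to every $K\ge2$ when $\delta\le\min\{\delta_0,1/K\}$.

## 6 Conclusion

For log-concave mixtures, the Jacobian of the exact PMP at a typical noisy sample is concentrated on the subspace of the generating component. Its excess rank and alignment error are dimension-free. The curvature of the PMP is dimension-free for Gaussian components and has a sharp polylogarithmic dependence on the component dimension in general. The properties behind LOCO Edit therefore need neither Gaussianity nor orthogonality nor separation.

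## A Future Directions

The results concern the exact posterior mean at a fixed noise level. They do not address trained networks or all times along a sampling trajectory at once. The absolute constants are large and have not been optimized. We also do not determine the optimal dependence on $K$ when $\log(1/\delta)\ll\log K$.

## B Discussion on Related Works

**Regularity of mixture denoisers.** Li, Cai and Wei [LCW25] prove a high-probability trace bound, logarithmic in $K$, for Gaussian components with a common spherical covariance. Polylogarithmic operator-norm bounds for spherical mixtures appear in [JL24, JZL25]. The idea that Gaussian components are either close in parameters or easy to distinguish is also used for learning in [CKS24].

Jiao, Zhou and Li [JZL25] conjectured a polylogarithmic operator-norm bound for general distributions. Gao and Jiao [GJ26] refuted it at failure probability $d^{-4}$. At that failure probability, Theorem 1(ii) gives $O(\log(Kd)\log d)$ for every log-concave mixture with $d\ge2$.

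**Scores versus statistical distances.** Comparisons between mean squared score differences and Hellinger distance, with logarithmic losses, are central in empirical Bayes [JZ09, CW26]. Proposition 1 instead bounds an exponential moment in high dimension, and it stays informative when the overlap is exponentially small.

**Origin of the techniques.** Lemma 3 below uses the frequency method of [AN67]. Klartag and Putterman [KP21] used Bochner's identity to prove monotonicity of a Rayleigh quotient under Gaussian convolution of a log-concave measure. Baliga [Bal26, Proposition 9] proves near-monotonicity of the ratio of relative Fisher information to relative entropy, for laws with bounded curvature and bounded posterior covariance. Our argument follows these ideas. It applies them to the log-likelihood ratio under localized geometric interpolations of $p$ and $q$, which yields exponential tails with absolute constants.

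Ordering the indices of a third-moment tensor by eigenvalue, as in Lemma 1, is a device from stochastic localization; see [Gua24]. The two-point example in Appendix E is standard (see [GJ26]). Products of sinusoidally perturbed Gaussians also appear in [Bal26, Proposition 3].

## C Proofs in Sections 2 and 3

### C.1 Proof of Lemma 1

The posterior, proportional to $\gamma_s(y-x)\mu(dx)$, has Poincaré constant at most $s$. The Hessian of $\log(\mu*\gamma_s)$ equals $-I/s$ plus $s^{-2}$ times the posterior covariance. This gives the first claim. Higher derivatives are rescaled posterior cumulants. They are bounded because a Poincaré inequality bounds all central moments.

Let $s=1$, and let $\xi$ be the centered posterior vector. Then $\Sigma=\mathbb E\xi\xi^\top$ and $T=\mathbb E\xi^{\otimes3}$. For a symmetric matrix $B$, Cauchy–Schwarz and the Poincaré inequality give
$$\langle T[v],B\rangle=\operatorname{Cov}(v^\top\xi,\ \xi^\top B\xi)\le2\sqrt{v^\top\Sigma v}\,\sqrt{\operatorname{tr}(B\Sigma B)}. \tag{6}$$
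Since $\Sigma\preceq I$, this proves $\|T[v]\|_F\le2\|v\|$.

Now work in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $B_i$ have entries $T_{ijk}$ for $j,k\ge i$ and zeros elsewhere. Taking $v=e_i$ and $B=B_i$ in (6) gives $\|B_i\|_F^2\le2\lambda_i\|B_i\|_F$. The smallest index of a triple occupies one of three positions. Hence $\|T\|_F^2\le3\sum_i\|B_i\|_F^2\le12\sum_i\lambda_i^2$. ∎

### C.2 Reverse Poincaré Inequalities

Use the notation of Section 3.1. For $z\in\mathbb R^n$ and $\theta\in[0,1]$, define the probability density
$$\rho_{z,\theta}(y)\propto p(y)^{1-\theta}q(y)^\theta e^{-\|y-z\|^2}.$$
By Lemma 1, $2I\preceq-\nabla^2\log\rho_{z,\theta}\preceq3I$ and $\|\nabla^2g\|\le1$.

**Lemma 3.** *For every $\rho=\rho_{z,\theta}$ and $N\ge1$,*
$$\mathbb E_\rho\|\nabla g\|^2\le CN\operatorname{Var}_\rho g+ne^{-N}.$$

*Proof.* We may assume $\mu\ne\nu$.

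**First, we construct a flow that removes noise.** For $\tau\in[0,1/2]$ put
$$p_\tau=\mu*\gamma_{1-\tau},\qquad q_\tau=\nu*\gamma_{1-\tau},\qquad g_\tau=\log(q_\tau/p_\tau).$$
Lemma 1 gives $\|\nabla^2g_\tau\|\le2$. Also put
$$w_0(y)=e^{\theta g(y)-\|y-z\|^2},\qquad w_\tau=w_0*\gamma_\tau .$$
We have $I\preceq-\nabla^2\log w_0\preceq3I$. For $\tau>0$,
$$-\nabla^2\log w_\tau(y)=I/\tau-\Sigma_\tau/\tau^2,$$
where $\Sigma_\tau$ is the covariance of the density proportional to $w_0(x)\gamma_\tau(y-x)$. This covariance lies between $(3+1/\tau)^{-1}I$ and $(1+1/\tau)^{-1}I$. Therefore
$$\frac{I}{1+\tau}\preceq-\nabla^2\log w_\tau\preceq\frac{3I}{1+3\tau}.$$

The integral $\int p_\tau w_\tau$ does not depend on $\tau$. The probability density $\rho_\tau\propto p_\tau w_\tau$ satisfies $\rho_0=\rho$ and
$$\tfrac23I\preceq-\nabla^2\log\rho_\tau\preceq5I. \tag{7}$$

In the rest of the proof, $\mathbb E$ refers to $\rho_\tau$, and $g$ means $g_\tau$. The path $w_\tau$ is smooth in the Schwartz space. The functions $\log p_\tau$, $\log q_\tau$ and their derivatives grow at most polynomially. These facts justify the differentiations and integrations by parts below.

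Since $\partial_\tau p_\tau=-\frac12\Delta p_\tau$ and $\partial_\tau w_\tau=\frac12\Delta w_\tau$,
$$\frac{d}{d\tau}\mathbb E\varphi=\mathbb E\mathcal L\varphi,\qquad\mathcal L=\partial_\tau+\tfrac12\Delta+\nabla\log p_\tau\cdot\nabla .$$
The equations for $p_\tau$ and $q_\tau$ give
$$\mathcal Lg=-\tfrac12\|\nabla g\|^2,\qquad\mathcal L\nabla g=-(\nabla^2\log q_\tau)\nabla g.$$
Define
$$u=g-\mathbb Eg,\quad V=\mathbb Eu^2,\quad D=\mathbb E\|\nabla g\|^2,\quad D_2=\mathbb E\|\nabla^2g\|_F^2,\quad W=\|\nabla g\|^2-D.$$
Gaussian convolution is injective, so $g$ is nonconstant and $V,D>0$. Using $\mathcal L(\varphi^2)=2\varphi\mathcal L\varphi+\|\nabla\varphi\|^2$ and $0\preceq-\nabla^2\log q_\tau\preceq2I$, we obtain
$$V'=D-\mathbb E[uW],\qquad D_2\le D'\le4n+4D. \tag{8}$$

**Next, we show that the frequency $F=D/V$ cannot decrease quickly.** Let $A$ be the operator in (3) for $\rho_\tau$, and put $\zeta=Au-Fu$. Since $\mathbb E[uAu]=D$, we have $\mathbb E\zeta^2=\mathbb E(Au)^2-FD$. By (3), (7) and (8),
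$$D'\ge D_2\ge FD+\mathbb E\zeta^2-5D. \tag{9}$$
We have $\|\nabla W\|\le4\|\nabla g\|$, so the Poincaré inequality and (7) give $\mathbb EW^2\le24D$. Consequently,
$$F\,\mathbb E[uW]=\mathbb E[\nabla g\cdot\nabla W]-\mathbb E[\zeta W]\ge-4D-\mathbb E\zeta^2-\tfrac14\mathbb EW^2\ge-\mathbb E\zeta^2-10D.$$
Combining this with (8) and (9),
$$VF'=D'-FD+F\,\mathbb E[uW]\ge-15D.$$
Thus $F'\ge-15F$, and $F(\tau)\ge e^{-8}F(0)$ on $[0,1/2]$.

**Finally, we compare two growth rates.** By (9), $(\log D)'\ge e^{-8}F(0)-5$. By (8), $D(1/2)\le e^2(D(0)+n)$. Integrating the first inequality and using the second gives
$$F(0)\le2e^8\left(\tfrac92+\log\Big(1+\frac n{D(0)}\Big)\right).$$
So either $D(0)\le ne^{-N}$ or $F(0)\le CN$. The lemma follows in both cases. ∎

**Lemma 4.** *If $\mu$ is a point mass, or if $\mu$ and $\nu$ are Gaussian, then every $\rho=\rho_{z,\theta}$ satisfies*
$$\mathbb E_\rho\big[\|\nabla g\|^2+\|\nabla^2g\|_F^2\big]\le288\operatorname{Var}_\rho g.$$

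*Proof.* Let $a_0=\operatorname{Var}_\rho g$ and $a_j=\mathbb E_\rho\|\nabla^jg\|_F^2$ for $j\ge1$. Apply $\mathbb E_\rho\|\nabla\varphi\|^2=\mathbb E_\rho[(\varphi-\mathbb E_\rho\varphi)A\varphi]$ to each entry $\varphi$ of $\nabla^jg$ and sum. Cauchy–Schwarz and (3) give
$$a_{j+1}^2\le a_j(a_{j+2}+3a_{j+1}),\qquad j=0,1.$$
In the Gaussian case $a_3=0$. In the point-mass case, $\nabla^2g$ and $\nabla^3g$ are the tensors $\Sigma$ and $T$ of Lemma 1 for $\nu$. So $a_3\le12a_2$ in both cases. The inequality with $j=1$ gives $a_2\le15a_1$. The one with $j=0$ then gives $a_1\le18a_0$. ∎

### C.3 Proof of Proposition 1

For (a), take $G=\|\nabla g\|$, $B=CN\ge1$ and $b=ne^{-N}$. For (b), take $G=(\|\nabla g\|^2+\|\nabla^2g\|_F^2)^{1/2}$, $B=288$ and $b=0$. In both cases $G\ge\|\nabla g\|$, and $G$ is $5$-Lipschitz by Lemma 1. Lemmas 3 and 4 give
$$\mathbb E_{\rho_{z,\theta}}G^2\le B\big(\operatorname{Var}_{\rho_{z,\theta}}g+b\big)\quad\text{for all }z,\theta. \tag{10}$$

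Fix $z$ and define
$$\psi(\theta)=\log\int p^{1-\theta}q^\theta\,\gamma_{1/2}(y-z)\,dy,\qquad\phi(\theta)=\mathbb E_{\rho_{z,\theta}}G^2.$$
Cauchy–Schwarz and the Poincaré inequality with constant $1/2$ give
$$|\phi'|=|\operatorname{Cov}(G^2,g)|\le\sqrt{50\phi}\,\sqrt{\phi/2}=5\phi.$$
Hence $\phi(\theta)\ge e^{-5/2}\phi(1/2)$ on $[0,1]$. By (10),
$$\psi''(\theta)=\operatorname{Var}_{\rho_{z,\theta}}g\ge e^{-5/2}\phi(1/2)/B-b,$$
and therefore
$$\psi(1/2)\le\frac{\psi(0)+\psi(1)}2-\frac{e^{-5/2}\phi(1/2)}{8B}+\frac b8. \tag{11}$$

Under $\rho_{z,1/2}$ we have $G^2\le2\phi(1/2)+2(G-\mathbb EG)^2$. Since $B\ge1$, Gaussian concentration gives, for small $c$,
$$\mathbb E_{\rho_{z,1/2}}e^{cG^2/B}\le2e^{2c\phi(1/2)/B}.$$
Take $2c\le e^{-5/2}/8$, multiply by $e^{\psi(1/2)}$, and use (11):
$$\int\sqrt{pq}\,e^{cG^2/B}\gamma_{1/2}(y-z)\,dy\le2e^{b/8}\sqrt{(p*\gamma_{1/2})(z)\,(q*\gamma_{1/2})(z)}.$$
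Now integrate over $z$. The square root on the right has integral at most one, which proves both parts. ∎

## D Proofs in Section 4

### D.1 Proof of Theorem 1

We work in the normalized coordinates of Section 2, and keep the name $\mu_k$ for the rescaled components. Put $N=\log(e+r_*/L)$ in general, and $N=1$ when all components are Gaussian. In this proof $\Lambda=NL$, so the argument for (ii) also gives its Gaussian improvement.

**Step 1: two bounds for each pair $(h,k)$.** The two supports lie in a common affine subspace of dimension $n\le2r_*+1$. Orthogonally to it, $p_h$ and $p_k$ have the same Gaussian factor. For $N=\log(e+r_*/L)$ we have $ne^{-N}\le3L$, so Proposition 1(a) gives
$$\int\sqrt{p_hp_k}\,e^{\Gamma_k}\le2e^{3L},\qquad\Gamma_k=c\|\nabla g_k\|^2/N. \tag{12}$$
In the Gaussian case, (12) with $N=1$ follows from Proposition 1(b).

For the second bound, translate so that $\mu_h$ is supported on $\mathcal S_h$. Write $y=(y',y'')\in\mathcal S_h\times\mathcal S_h^\perp$. Then
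$$p_h(y)=\bar p_h(y')\,\gamma(y''),\qquad p_k(y)=\bar p_k(y')\,(\nu_{y'}*\gamma)(y'').$$
Here $\bar p_h,\bar p_k$ are the marginal densities, and $\nu_{y'}$ is the law of $x''$ under the probability measure proportional to $\gamma(y'-x')\mu_k(dx)$. This law is a linear image of a log-concave measure, so it is log-concave.

Apply Proposition 1(b) to $\delta_0$ and $\nu_{y'}$ for each $y'$, and use $\int\sqrt{\bar p_h\bar p_k}\le1$. This gives
$$\int\sqrt{p_hp_k}\,e^{\Gamma_k'}\le2,\qquad\Gamma_k'=c\|\Pi\nabla g_k\|^2+c\|\Pi\nabla^2g_k\Pi\|_F^2. \tag{13}$$
In the Gaussian case we define $\Gamma_k'$ without the projections. This only increases it, and (13) still holds by Proposition 1(b).

**Step 2: the good event.** Let $\ell_k=\pi_kp_k/(\pi_hp_h)$. Taking expectation over $(h,Y)$,
$$\mathbb E\sum_k\sqrt{\ell_k}\,(e^{\Gamma_k}+e^{\Gamma_k'})\le4e^{3L}\sum_{h,k}\sqrt{\pi_h\pi_k}\le4Ke^{3L}.$$
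By Markov's inequality, with probability at least $1-\delta$,
$$\sum_k\sqrt{\ell_k(y)}\,\big(e^{\Gamma_k(y)}+e^{\Gamma_k'(y)}\big)\le e^{5L}\quad\text{at }y=Y. \tag{14}$$
Fix such a pair $(h,y)$. The rest of the proof is deterministic. Since $\ell_h=1$, we have $\omega_k\le\min\{1,\ell_k\}\le\sqrt{\ell_k}$ at every point.

**Step 3: low-rankness and alignment.** The matrix $H_h$ is the posterior covariance under component $h$, so $H_h\Pi=0$. By (4),
$$\Pi H\Pi=B+S,\qquad B=\mathbb E_\omega[\Pi\nabla^2g_k\Pi],\qquad S=\operatorname{Cov}_\omega(\Pi\nabla g_k)\succeq0.$$
Jensen's inequality and (14) give $\mathbb E_\omega\Gamma_k'\le5L$. Hence
$$\|B\|_F^2+\operatorname{tr}S\le CL. \tag{15}$$

Put $\Theta=\Pi P_\varepsilon\Pi$. Then $0\preceq\Theta\preceq I$. Also $\varepsilon P_\varepsilon\preceq H$, so $\varepsilon\Theta\preceq B+S$. Taking the inner product with $\Theta$ gives
$$\varepsilon\|\Theta\|_F^2\le\|\Theta\|_F\|B\|_F+\operatorname{tr}S.$$
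For $\varepsilon\le1$ this yields $\|\Theta\|_F^2\le CL/\varepsilon^2$, which is (iii).

The subspace $\operatorname{range}(P_\varepsilon)\cap\mathcal S_h^\perp$ has dimension at least $\operatorname{rank}_\varepsilon(H)-r_h$, and $\Theta$ is the identity on it. Therefore
$$\operatorname{rank}_\varepsilon(H)-r_h\le\|\Theta\|_F^2. \tag{16}$$
Cauchy interlacing and (15) also give $\sum_{i>r_h}\sigma_i^2\le\|\Pi H\Pi\|_F^2\le CL^2$. This proves (i).

**Step 4: local linearity.** Let $v\in\mathbb R^d$ and $a_k=\|\nabla g_k(y)\|$. Since $\|\nabla^2g_k\|\le1$ everywhere,
$$\log\ell_k(y+v)\le\log\ell_k(y)+a_k\|v\|+\tfrac12\|v\|^2,\qquad\|\nabla g_k(y+v)\|^2\le2a_k^2+2\|v\|^2.$$
With $c$ as in (12), we have $a_k\|v\|/2\le ca_k^2/(2N)+N\|v\|^2/(8c)$. It follows that
$$\tfrac12\log\ell_k(y+v)+\tfrac14\Gamma_k(y+v)\le\tfrac12\log\ell_k(y)+\Gamma_k(y)+CN\|v\|^2.$$
By (14), at the point $y+v$ we have $\mathbb E_\omega e^{\Gamma_k/4}\le\exp(5L+CN\|v\|^2)$. Integrating the resulting tail bound gives
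$$\big(\mathbb E_\omega\|\nabla g_k\|^3\big)^{1/3}\le C\big(\sqrt\Lambda+N\|v\|\big)\quad\text{at }y+v. \tag{17}$$
Taking $v=0$ and using (4) with $H_k\preceq I$ gives $\|H\|\le C\Lambda$.

Suppose $\|v\|\le\Lambda^{-1/2}$. Since $N\le\Lambda$, the right side of (17) is at most $C\sqrt\Lambda$. By (5) and Lemma 1, every unit vector $e$ satisfies
$$|\partial_e^3\log p_Y(y+v)|\le2+C\sqrt\Lambda+C\Lambda^{3/2}\le C\Lambda^{3/2}.$$
By polarization, the symmetric tensor $\nabla^2m=\nabla^3\log p_Y$ has trilinear norm at most $C\Lambda^{3/2}$ throughout this ball. Taylor's theorem gives
$$\|m(y+v)-m(y)-Hv\|\le C\Lambda^{3/2}\|v\|^2.$$

Suppose instead that $\|v\|>\Lambda^{-1/2}$. The map $m_h$ is $1$-Lipschitz, so Lemma 2 and (17) give
$$\|m(y+v)-m(y)-Hv\|\le\|v\|+C\big(\sqrt\Lambda+N\|v\|\big)+C\Lambda\|v\|\le C\Lambda\|v\|.$$

In both cases the error is at most $C\min\{\Lambda^{3/2}\|v\|^2,\Lambda\|v\|\}$. Equation (2) now proves (ii).

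**Step 5: subspace recovery for Gaussian components.** Here $\Gamma_k'$ contains no projections. So $H=H_h+B+S$, where $B=\mathbb E_\omega\nabla^2g_k$ and $S=\operatorname{Cov}_\omega(\nabla g_k)$ satisfy (15).

Put $P=UU^\top$, $P_h=M_hM_h^\top$ and $\eta=\|(I-P)M_h\|_F$. The Gaussian posterior covariance satisfies $\kappa_hP_h\preceq H_h\preceq P_h$. Hence
$$\operatorname{tr}\big(H_h(P_h-P)\big)=\operatorname{tr}\big(H_h(I-P)\big)\ge\kappa_h\eta^2.$$
The projector $P$ maximizes $\operatorname{tr}(HP)$ among projectors of rank $r_h$, and $\|P-P_h\|_F^2=2\eta^2$. Therefore
$$\kappa_h\eta^2\le\operatorname{tr}\big((B+S)(P-P_h)\big)\le\sqrt2\,\eta\|B\|_F+\operatorname{tr}S.$$
Since $\kappa_h\le1$, this gives $\eta^2\le CL/\kappa_h^2$ and completes (iv). ∎

### D.2 Proof of Proposition 2

The posterior and the prior have the same null sets. By (1), $J_t(x)v=0$ exactly when $v^\top x_0$ is almost surely constant. This happens exactly when $v$ is orthogonal to every $\mathcal S_k$. Since $J_t$ is symmetric, the range identity follows.

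Let $P_k=M_kM_k^\top$. Bayes' rule gives $f_t=(\sqrt{\alpha_t}/\beta)\nabla\Phi$, where
$$\Phi(x)=\log\sum_k\pi_k(1-\alpha_t)^{r_k/2}e^{\beta\|P_kx\|^2/2}.$$
For a unit vector $e$, the numbers $b_k=e^\top P_kx$ lie in an interval of length $\|x\|$, because $\|P_k-I/2\|\le1/2$. Also $e^\top P_ke\in[0,1]$. As in (5),
$$|\partial_e^3\Phi|=\big|\beta^3\mathbb E_\omega(b_k-\mathbb E_\omega b_k)^3+3\beta^2\operatorname{Cov}_\omega(b_k,e^\top P_ke)\big|\le\beta^3\|x\|^3+3\beta^2\|x\|.$$
Polarization and Taylor's theorem finish the proof. ∎

## E Proofs in Section 5

We specify the law of the normalized signal $X$, which can be rescaled to any $\alpha_t$. Put $g=\log(p_2/p_1)$. Since $\delta=2e\cdot e^{-L}$, taking $\delta_0$ small lets us assume that $L$ exceeds any given absolute constant. It is enough to obtain each conclusion with probability at least $ce^{-L/2}$.

### E.1 Proof of Theorem 2(a)

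Take $\mu_1=\delta_0$ and $\mu_2=\mathcal N(0,aI_n)$, where $a/(1+a)=2\varepsilon$. Then $a\le4\varepsilon$ and
$$g(y)=\varepsilon\|y\|^2-\tfrac n2\log(1+a).$$
On the set $E=\{\|y\|^2\ge(1+4\varepsilon)n\}$ we have $g\ge0$, so $\omega_2\ge1/2$. By (4), $H\succeq\omega_2H_2\succeq\varepsilon I_n$ on $E$.

Let $Q=\mathcal N(0,(1+4\varepsilon)I_n)$. Then $Q(E)=\mathbb P(\chi_n^2\ge n)\ge c_0$ for an absolute $c_0>0$, and $\mathrm{KL}(Q\|p_1)\le4n\varepsilon^2$. The data-processing inequality gives
$$c_0\log\frac1{p_1(E)}\le4n\varepsilon^2+\log2.$$
Choose $n=\lfloor c_0L/(8\varepsilon^2)\rfloor$. The event $\{h=1,\ Y\in E\}$ has probability at least $ce^{-L/2}$. On it, $r_h=0$ and $\operatorname{rank}_\varepsilon(H)=n\ge cL/\varepsilon^2$. Inequality (16), which holds at every point, finishes the proof. ∎

### E.2 Proof of Theorem 2(b)

It suffices to construct components for which
$$p_1\big(g\in[1,2],\ \|\nabla g\|^2\ge c\Lambda_n\big)\ge ce^{-L/2}. \tag{18}$$
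Indeed, on this event $\omega_1$, $\omega_2$ and $\omega_2-\omega_1$ are bounded below by an absolute constant. So (4) gives $\sigma_1\ge c\|\nabla g\|^2$. For $e=\nabla g/\|\nabla g\|$, equation (5) and Lemma 1 give, for large $L$,
$$|\partial_e^3\log p_Y|\ge\omega_1\omega_2(\omega_2-\omega_1)\|\nabla g\|^3-C\|\nabla g\|-2\ge c\Lambda_n^{3/2}.$$
The claim then follows from (2). Let $C_0$ be a large absolute constant, chosen below.

**The case $n\le C_0L$.** Here $\Lambda_n\asymp L$. Take point masses at $0$ and $\sqrt L$ on the line. Then $|g'|^2=L$, and $g\sim\mathcal N(-L/2,L)$ under $p_1$. Thus $p_1(g\in[1,2])\ge cL^{-1/2}e^{-L/8}$, which proves (18).

**The case $n>C_0L$.** Put
$$b=\tfrac12\sqrt{L/n},\qquad\xi^2=\tfrac14\log(n/L),\qquad a=be^{\xi^2}=\tfrac12(L/n)^{1/4}.$$
For large $C_0$ we have $b\le1/3$, $\xi\ge1$ and $4\xi^2a/(1-a)\le1$.

Let $\mu_1=\mathcal N(0,I_n)$, and let $\mu_2$ be the $n$-fold product of the density $(1+a\sin2\xi x)\gamma(x)$. This density is log-concave, because
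$$\big(\log(1+a\sin2\xi x)\big)''\le\frac{4\xi^2a}{1-a}\le1.$$
Under $\mu_1$, the law of $X_i$ given $Y_i=y_i$ is $\mathcal N(y_i/2,1/2)$. Averaging the density ratio under this law gives
$$g(y)=\sum_{i=1}^n\log(1+b\sin\xi y_i).$$

The function $\psi(\theta)=\log\mathbb E_{p_1}e^{\theta g}$ vanishes at $0$ and $1$. Choose $\theta\in(0,1)$ with $\psi'(\theta)=0$, and let $Q=e^{\theta g-\psi(\theta)}p_1$. Under $Q$ the coordinates are i.i.d., each with density between $\frac12\gamma_2$ and $2\gamma_2$.

The summands of $g$ are centered under $Q$ and bounded by $2b$. Their variance is at least $cb^2$. To see this, note that $\operatorname{Var}_{\gamma_2}(\sin\xi y)=(1-e^{-4\xi^2})/2$, that the densities are comparable, and that $s\mapsto\log(1+bs)$ has derivative at least $b/2$ on $[-1,1]$.

Thus $\operatorname{Var}_Qg\asymp L$, and the Berry–Esseen theorem gives
$$Q(g\in[1,2])\ge\frac c{\sqrt L}-\frac C{\sqrt n}.$$
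Next, $\|\nabla g\|^2\ge\frac12b^2\xi^2\sum_i\cos^2\xi y_i$ and $\mathbb E_Q\cos^2\xi y_i\ge1/4$. By Chebyshev's inequality, $\sum_i\cos^2\xi y_i\ge n/8$ outside a set of $Q$-probability $C/n$. For a large absolute $C_0$, the set
$$E=\{g\in[1,2],\ \|\nabla g\|^2\ge L\xi^2/64\}$$
therefore has $Q(E)\ge c/\sqrt L$.

Finally, Jensen's inequality and $\log(1+s)\ge s-s^2$ for $|s|\le1/2$ give $\psi(\theta)\ge\theta\,\mathbb E_{p_1}g\ge-nb^2=-L/4$. Hence
$$p_1(E)=\mathbb E_Q\big[e^{\psi(\theta)-\theta g}\mathbf 1_E\big]\ge cL^{-1/2}e^{-L/4}.$$
Since $L\xi^2\asymp\Lambda_n$, this proves (18). ∎

### E.3 Proof of Theorem 2(c)

Let $n=\lfloor L/(4\kappa^2)\rfloor$, and let $P_1,P_2$ project onto complementary orthogonal $n$-dimensional subspaces of $\mathbb R^{2n}$. Take $\mu_k=\mathcal N(0,aP_k)$ with $a/(1+a)=\kappa$.

Let $k$ denote the label different from $h$. Ties have probability zero, so
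$$\mathbb P(\omega_k>\omega_h)=\tfrac12\int\min\{p_1,p_2\}\ge\tfrac14\Big(\int\sqrt{p_1p_2}\Big)^2=\tfrac14\Big(1-\frac{a^2}{(2+a)^2}\Big)^n.$$
This is at least $\frac14(1-\kappa^2)^n\ge\frac14e^{-L/2}$.

By (4),
$$H=\kappa(\omega_1P_1+\omega_2P_2)+\omega_1\omega_2\nabla g\nabla g^\top.$$
Suppose $\omega_k>\omega_h$. Then $H$ acts as $\kappa\omega_k$ times the identity on $\mathcal S_k\cap(\nabla g)^\perp$, which has dimension at least $n-1$. By rank-one interlacing, at most $n+1$ eigenvalues of $H$ are at least $\kappa\omega_k$. So $\operatorname{range}(U)$ meets $\mathcal S_k=\mathcal S_h^\perp$ in dimension at least $n-2$. Therefore
$$\|(I-UU^\top)M_h\|_F^2=\|\Pi U\|_F^2\ge n-2\ge cL/\kappa^2.\qquad∎$$
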